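\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\cA}{\mathcal A}
\newcommand{\cV}{\mathcal V}
\newcommand{\cK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}
\title{Generalized Zero-determinant Strategy against Switching Attackers: Existence, Performance, and the Cost of a Switch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moving target defense (MTD) must cope with attackers whose private type changes at unknown times. Simulations suggest that zero-determinant (ZD) strategies give up a little long-run utility in exchange for stability under such switches. This paper quantifies that trade-off. Let $H^*(\eta)$ be the least cost per switch among all history-dependent strategies that stay within $\eta$ per stage of the Stackelberg value, when far-sighted attackers respond optimally up to that same cost and break ties for the defender. We assume strict feasibility, which holds in every standard security game with non-equivalent types, and construct generalized ZD strategies of cost $O(1/\eta)$. For two types, under a regularity condition, an explicit integral determines $H^*$ up to constant factors and an additive logarithm, and generalized ZD strategies attain it. For almost every standard security game with two types, whatever the defender's utilities, $H^*(\eta)$ is either $O(\log(1/\eta))$ or $\Theta(\eta^{-1/2})$. The square-root lower bound extends to any number of types when a nondegenerate mixture of types constrains the optimum.
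\end{abstract}

\section{Introduction}

Moving target defense (MTD) protects a system by relocating its defenses over time \cite{survey}. The usual model is a repeated security game in which the defender commits to a strategy and the attacker responds. The benchmark is the strong Stackelberg equilibrium (SSE) \cite{korzhyk}. When one attacker stays forever, the SSE value over all history-dependent strategies is well understood, even if the attacker's type is private \cite{zuo,acs}.

However, a deployed defense outlives its attackers. One intruder is replaced by another, or an honest crowdsourcing worker turns malicious, and the defender is not told. Optimal commitments typically identify the type once and punish any later deviation forever. A single switch can then destroy their value.

Zero-determinant (ZD) strategies \cite{press} are a natural remedy, since the linear relation that they enforce between the utilities holds after every history. Cheng, Chen, Hong, Cao, and Skoglund \cite{cheng} developed them for MTD with many targets. In their experiments, ZD earns slightly less than the memory-one SSE against a fixed attacker, but is steadier or more profitable when the type switches periodically.

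These observations raise the question of how much long-run utility must be given up for a given degree of stability, and whether the ZD approach is the right way to obtain it. Classical ZD strategies are too scarce to answer it. The existence condition in \cite[Theorem~1]{cheng} places $K-2$ of the $K$ uncovered utility pairs on one line, which generically fails for $K\ge5$ targets.

In this paper, we enlarge the ZD class by keeping one credit account for each type, and we compare it with \emph{all} history-dependent strategies. The object of study is the least cost per switch $H^*(\eta)$ that is compatible with a long-run loss $\eta$, against approximately best-responding attackers (Definition~\ref{def:robust}). Under strict feasibility (Assumption~\ref{as:1}), our contributions are the following.

\begin{itemize}
\item We show that a smooth convex potential on mixtures of types yields a generalized ZD strategy (Theorem~\ref{th:exist}). Conversely, when some mixture constrains the optimum, every strategy with a small cost per switch yields a small potential (Theorem~\ref{th:nec}).
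\item For any number of types, we prove $H^*(\eta)=O(1/\eta)$, with better rates under a growth condition (Theorem~\ref{th:upper}). In standard security games, a binding mixture whose types are not all equalized by its minmax coverage forces $H^*(\eta)=\Omega(\eta^{-1/2})$ (Theorem~\ref{th:sqrt}).
\item For two types, under a regularity condition, we determine $H^*$ up to constant factors and an additive logarithm (Theorem~\ref{th:formula}). For almost all standard attacker utilities with two types, we prove without that condition that the cost is either $O(\log(1/\eta))$ or $\Theta(\eta^{-1/2})$ (Theorem~\ref{th:dich}).
\end{itemize}

\textbf{Related work:} Three lines of research are closest.

\textit{SSE strategy:} Optimal commitment against a known follower is computed in \cite{zuo,collina}. Arunachaleswaran, Collina, and Schneider \cite{acs} treat a type that is drawn once. Our benchmark is their value, and its constraints go back to \cite{blackwell,shalev}. Changing types are studied in \cite{balcan}, but for myopic attackers.

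\textit{ZD strategy:} Enforcement through a telescoping sum appears in \cite{mcavoy}, and enforcement of inequalities in \cite{hao}. Dimou and McAvoy \cite{dimou} characterize enforceable equalities using strategies with a real-valued state. We use all three ideas, with one coordinate for each type.

\textit{Rates:} Convergence rates for approachability and for zero-sum games with incomplete information are studied in \cite{am,zamir,mannor,sando}. Those works fix the starting time, whereas our guarantee concerns every window, as in strongly adaptive learning \cite{daniely}. Our potentials are relatives of the invariant functions in \cite{sando}, and our strategy selects a mixture of types by the follow-the-regularized-leader rule \cite{ftrl}. A similar contrast between square-root and logarithmic laws is known for energy and delay in queues \cite{berry,neely}, where arrivals are random and incentives play no role.

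\textbf{Organization:} Section II states the problem. Section III introduces generalized ZD strategies, and Section IV bounds the cost of a switch. Section V gives the algorithm, Section VI treats three applications, and Section VII concludes. Proofs are in the Appendix.

\section{Preliminary and formulation}

\subsection{Security game with switching attackers}

There are $K\ge2$ targets and $n\ge2$ attacker types. At each stage the defender covers $d\in[K]$ and the attacker simultaneously attacks $a\in[K]$. If the current type is $\theta$, the attacker receives $u^\theta(d,a)\in[0,1]$ and the defender receives $w^\theta(d,a)\in[0,1]$. Actions are public. A defender's strategy maps each history of actions to a distribution $x\in\Delta_K$, so it depends on neither the types nor the switching times. The types have a prior $\lambda\in\Delta_n$ of full support.

Utilities are extended linearly to distributions. We write $u=(u^\theta)_\theta$, and $u^p=p\cdot u$ for a \emph{mixture} $p\in\Delta_n$. The vertices $e_\theta$ of $\Delta_n$ are the pure types. The game is a \emph{standard security game} if
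\[
u^\theta(d,a)=r^\theta_a-\delta^\theta_a\,1\{d=a\},\qquad \delta^\theta_a>0 .
\]
This places no restriction on $w$. We assume this form only where we say so. The other results therefore also cover honest workers, who prefer to be verified.

\subsection{Revisiting the SSE value}

For $V\in\mathbb R^n$, define the minmax value and the \emph{gap}
\[
v(p)=\min_{x\in\Delta_K}\max_a u^p(x,a),\qquad g_V(p)=p\cdot V-v(p).
\]
Let $\cA=\{V:g_V\ge0\text{ on }\Delta_n\}$. These are the vectors of utility levels to which the defender can hold all types at once \cite{blackwell}.

A \emph{plan} $\mu$ assigns to each type a distribution $\mu_\theta$ on $[K]^2$. Put $V_\theta(\mu)=u^\theta(\mu_\theta)$ and $W(\mu)=\sum_\theta\lambda_\theta w^\theta(\mu_\theta)$. Without switching, the SSE value over all history-dependent strategies is \cite{acs}
\begin{equation}\label{eq:sse}
\begin{aligned}
W^*=\max_\mu\ &W(\mu)\\
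\text{s.t. }&u^\theta(\mu_\theta)\ge u^\theta(\mu_{\theta'}),&&\theta\ne\theta',\\
&p\cdot V(\mu)\ge v(p),&&p\in\Delta_n .
\end{aligned}
\end{equation}
A plan satisfying the first family of constraints is \emph{incentive compatible} (IC). Define
\[
\ell(V)=\min_{\mu\text{ IC}}\max\Big\{0,\,W^*-W(\mu),\,\max_\theta\,(V_\theta-V_\theta(\mu))\Big\}.
\]
This function is convex, piecewise affine, and nondecreasing. The nearly optimal levels form the nonempty compact convex set
\[
\cV_\eta=\{V\in\cA:\ell(V)\le\eta\},
\]
which lies in $[0,2]^n$ for $\eta\le1$.

A mixture $p$ is \emph{binding} if there is a constant $C$ with $g_V(p)\le C\ell(V)$ for all $V\in\cA$. In words, leaving this mixture more than its minmax value costs the defender proportionally.

\subsection{Problem statement}

\begin{definition}\label{def:robust}
Let $H\ge1$. A defender's strategy is \emph{$(\eta,H)$-robust} if, after every history and for every $L\ge1$, there are attacker strategies $\tau_1,\dots,\tau_n$ with the following properties. Each $\tau_\theta$ is within $H$ of maximizing the expected total utility of type $\theta$ over the next $L$ stages, and
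\[
\sum_\theta\lambda_\theta\,\E_{\tau_\theta}\sum_{t=1}^Lw^\theta(d_t,a_t)\ge L(W^*-\eta)-H .
\]
The \emph{cost of a switch} $H^*(\eta)$ is the infimum of the $H$ for which such a strategy exists.
\end{definition}

The choice of $\tau_\theta$ follows the SSE tie-breaking rule. The tolerance $H$ is a uniform version of the $o(L)$ tolerance in \cite{acs}. Suppose that $N$ attackers with independent types take turns over $T$ stages, at any fixed switching times, and respond in this way. Then the defender earns at least $T(W^*-\eta)-NH$ in expectation.

\textbf{Problem 1:} Determine $H^*(\eta)$ as $\eta\to0$, and find strategies that attain it.

\begin{assumption}\label{as:1}
For some $\gamma\in(0,1]$, a plan $\mu^+$ satisfies all constraints in \eqref{eq:sse} with slack $\gamma$, and $\min_{d,a}u^p(d,a)\le v(p)-\gamma$ for all $p$.
\end{assumption}

\begin{lemma}\label{le:std}
Assumption~\ref{as:1} holds in every standard security game whose types are non-equivalent, meaning that no $u^\theta$ is a positive affine transform of another.
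\end{lemma}

Throughout, $\eta>0$ is sufficiently small. The symbols $c$ and $C$ denote positive constants that may change from line to line. They may depend on the game, but not on $\eta$, $H$, or $L$.

\section{Generalized ZD strategy}

\subsection{Definitions}

\begin{definition}
A defender's strategy is a \emph{generalized ZD strategy} with levels $\hat V,\hat W\in\mathbb R^n$, slope $\varepsilon>0$, and span $M$ if
\begin{equation}\label{eq:zd}
\E\sum_{t=1}^L\Big[u^\theta(d_t,a_t)-\hat V_\theta-\chi\big(w^\theta(d_t,a_t)-\hat W_\theta\big)\Big]\le M
\end{equation}
after every history, for all $L$, all $\theta$, all attacker strategies, and both $\chi\in\{0,\varepsilon\}$.
\end{definition}

The cases $\chi=0$ and $\chi=\varepsilon$ are one-sided forms of the equalizer and extortion relations. In \cite{cheng}, the corresponding sum telescopes to a difference of two feasibility parameters $\phi_k$. The span plays the role of their range. We do not require the strategy to be memory-one.

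\begin{definition}
A continuous convex function $\psi$ on $\Delta_n$ is a \emph{potential} for $V$ if, for every $p\in\Delta_n$, there are $x\in\Delta_K$ and an affine function $A\le\psi$ with $A(p)=\psi(p)$ such that
\begin{equation}\label{eq:pot}
u^q(x,a)-q\cdot V\le\psi(q)-A(q)\quad\text{for all }q\in\Delta_n,\ a .
\end{equation}
It is \emph{smooth} if $\psi$ is $C^1$ and $A$ can be taken to be its tangent at $p$.
\end{definition}

Thus $x$ holds the mixture $p$ to its level, and the curvature of $\psi$ pays for the damage that $x$ allows at other mixtures.

\subsection{Foundational properties}

\begin{theorem}[Existence and performance]\label{th:exist}
Under Assumption~\ref{as:1}, let $V\in\cV_\eta$ have a smooth $\Lambda$-Lipschitz potential. Then Algorithm~\ref{alg} is a generalized ZD strategy with $\lambda\cdot\hat W\ge W^*-C\eta$, slope $c\eta$, and span $C(\Lambda+1)$.

After every history, each type $\theta$ has a response under which, for all $L$, the totals of the attacker and the defender over the next $L$ stages are at least
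\[
L\hat V_\theta-C\log(1/\eta)\quad\text{and}\quad L\hat W_\theta-C\log(1/\eta).
\]
In particular, the strategy is $(C\eta,\,C\Lambda+C\log(1/\eta))$-robust.
\end{theorem}

This response does not depend on $L$. By \eqref{eq:zd} with $\chi=0$, it is an exact best response for the long-run average criterion of \cite{cheng}. By \eqref{eq:zd} with $\chi=\varepsilon$, \emph{every} long-run best response gives the defender at least $\hat W_\theta$.

The next theorem shows that potentials also govern strategies that were not built from one.

\begin{theorem}[Necessity of potentials]\label{th:nec}
Under Assumption~\ref{as:1}, suppose that an $(\eta,H)$-robust strategy exists.
\begin{enumerate}
\item[(a)] If $p^\circ$ is a fixed binding mixture, some $V\in\cV_{C\eta}$ has a potential that is within $CH$ of an affine function on the smallest face of $\Delta_n$ containing $p^\circ$.
\item[(b)] If $n=2$ and a pure type is binding, then $V^\dagger+C\eta\one$ has a $CH$-Lipschitz potential, where $V^\dagger\in\cV_0$ depends only on the game.
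\end{enumerate}
\end{theorem}

\section{Cost of a switch}

\subsection{For any number of types}

\begin{theorem}[Upper bounds]\label{th:upper}
Under Assumption~\ref{as:1}, $H^*(\eta)=O(1/\eta)$. Suppose further that $g_V\ge c\operatorname{dist}(\cdot,Z)^m$ for some $V\in\cV_0$ and some finite nonempty $Z\subset\Delta_n$. Then $H^*(\eta)=O(\log(1/\eta))$ if $m=1$, and $H^*(\eta)=O(\eta^{-(1-1/m)})$ if $m>1$.
\end{theorem}

Switching therefore does not lower the value that the defender can approach. It can, however, make the approach expensive.

\begin{theorem}[Square-root law]\label{th:sqrt}
Consider a standard security game under Assumption~\ref{as:1}. Let $p^\circ$ be binding, and let $x^\circ$ attain $v(p^\circ)$. Suppose that, for some $\theta$ with $p^\circ_\theta>0$, the utility $u^\theta(x^\circ,a)$ is not constant over the targets with $x^\circ_a>0$. Then $H^*(\eta)=\Omega(\eta^{-1/2})$.
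\end{theorem}

By Theorem~\ref{th:upper}, this is tight whenever the growth condition holds with $m=2$.

\subsection{For two types}

Put $b(x,a)=u(x,a)-V$ and $\osc b=\max_\theta b_\theta-\min_\theta b_\theta$. The \emph{required curvature} at $p$ is
\[
\kappa_V(p)=\inf\Big\{k>0:\exists x\ \forall a,\ \ p\cdot b(x,a)+\frac{(\osc b(x,a))^2}{k}\le0\Big\},
\]
with $\inf\emptyset=\infty$. It depends only on the one-shot game. For $V\in\cA\cap[0,2]^n$ we have $\osc b\le3$, so a minmax strategy gives $\kappa_V\le9/g_V$.

For two types, labelled $0$ and $1$, identify $p\in[0,1]$ with the mixture $(1-p,p)$, and put
\[
\cK(\eta)=\inf_{V\in\cV_\eta}\int_0^1\min\{\kappa_V(p),1/\eta\}\,dp .
\]

\begin{assumption}\label{as:2}
Either a pure type is binding, or some $V\in\cV_0$ has $g_V(0)>0$ and $g_V(1)>0$.
\end{assumption}

This can fail only if the constraint of a pure type is tight on all of $\cV_0$ without being binding.

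\begin{theorem}[Formula for the cost]\label{th:formula}
For two types, under Assumptions~\ref{as:1} and~\ref{as:2},
\[
c\,\cK(C\eta)-C\log\tfrac1\eta\ \le\ H^*(\eta)\ \le\ C\,\cK(c\eta)+C\log\tfrac1\eta ,
\]
and generalized ZD strategies attain the upper bound. Moreover, there is a rational $\alpha\in[0,1]$ with
\[
c\,\eta^{-\alpha}\le H^*(\eta)\le C\eta^{-\alpha}\log(1/\eta).
\]
\end{theorem}

Hence no use of memory or randomization improves on generalized ZD strategies beyond constants and an additive logarithm. In standard security games, only two exponents are typical.

\begin{theorem}[Dichotomy]\label{th:dich}
Consider standard security games with two types and any $K\ge2$. For Lebesgue-almost all attacker parameters $(r,\delta)$, and then for all defender utilities $w$ and all priors $\lambda$, either
\[
H^*(\eta)=O(\log(1/\eta))\quad\text{or}\quad H^*(\eta)=\Theta(\eta^{-1/2}).
\]
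\end{theorem}

\section{ZD strategy computation}\label{sec:alg}

\subsection{Algorithm design}

Let $V$ and $\psi$ be as in Theorem~\ref{th:exist}. The strategy is prepared in three steps.

\begin{itemize}
\item \textbf{To choose the plan:} Let $\mu^\circ$ attain $\ell(V)$. Put $\zeta=8\eta/\gamma$ and $\mu=(1-\zeta)\mu^\circ+\zeta\mu^+$. Set $\hat V=V(\mu)$, $\hat W_\theta=w^\theta(\mu_\theta)$, and
\[
z(x,a)=u(x,a)-\hat V+\eta\one .
\]
The \emph{schedule} of $\mu_\theta$ selects at step $j$ an outcome $o\in[K]^2$ that maximizes $j\mu_\theta(o)$ minus the number of earlier selections of $o$.

\item \textbf{To choose the actions:} For each $p$, put $x_p=(1-\zeta)x+\zeta\bar x$, where $x$ is given by \eqref{eq:pot} and $\bar x$ attains $v(p)$. Let $(d_p,a_p)$ minimize $u^p$.

\item \textbf{To keep the accounts:} Put $\Psi(q)=\psi(q)+(2n/\gamma)|q|^2$, shifted so that its maximum on $\Delta_n$ is $0$. Here $|\cdot|$ is the Euclidean norm. The \emph{margin} of a credit vector $\phi\in\mathbb R^n$ is
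\[
G(\phi)=\min_{q\in\Delta_n}\{q\cdot\phi+\Psi(q)\},
\]
with minimizer $p(\phi)$. Set $\Lambda'=2\Lambda+8n/\gamma$, $G_0=8K^2+2$, and $M=2\Lambda'+G_0$.
\end{itemize}

\begin{algorithm}[t]
\caption{Generalized ZD strategy}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\phi=M\one$ and enter Recover.
\FOR{each stage}
\STATE Set $p=p(\phi)$. If the mode is Recover and $G(\phi)\ge G_0$, enter Listen.
\STATE In Recover, play $x=(1-\rho)x_p+\rho e_{d_p}$, where $\rho=\min\{1,G(\phi)/2\}$.
\STATE In Listen, play $x=x_p$.
\STATE In Serve$(\theta)$, take the next outcome $(d,a')$ in the schedule of $\mu_\theta$ and play $x=e_d$.
\STATE Observe the attack $a$. Call the stage \emph{$\theta$-compliant} if the mode is Serve$(\theta)$ and $a=a'$.
\STATE Set $\phi\leftarrow\phi-z(x,a)$. If the stage is $\theta$-compliant, add $\eta$ to $\phi_\theta$. Then cap every coordinate at $M$.
\STATE After a non-compliant Serve stage, enter Recover. After the $n$-th consecutive Listen stage, decode $\theta$ from those $n$ attacks by a fixed surjection $[K]^n\to[n]$, and enter Serve$(\theta)$.
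\ENDFOR
\end{algorithmic}
\end{algorithm}

No punishment in Algorithm~\ref{alg} is permanent. Whatever earlier attackers did, a newcomer can rebuild the margin geometrically and announce its type.

\subsection{Computational complexity}

Imposing the second family of constraints in \eqref{eq:sse} only on an $\ell^1$-net of mesh $\eta$ gives a linear program. Its solution satisfies $V(\mu)+\eta\one\in\cV_\eta$, because $g_{V(\mu)}$ is $1$-Lipschitz in $\ell^1$. For two types this program has $2K^2$ variables and $O(1/\eta)$ minmax constraints. It suffices for the $O(1/\eta)$ guarantee, while the sharper guarantees use the vectors $V$ in Theorems~\ref{th:upper} and~\ref{th:formula}.

Each stage requires one strongly convex minimization over $\Delta_n$, one matrix game, and at most one second-order cone program in $K$ variables. For two types the minimization is one-dimensional, and the potentials that we construct have $O(\log(1/\eta))$ terms. No integer variables occur.

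\section{Applications}

Utilities in this section are understood to be rescaled affinely to $[0,1]$. Lemma~\ref{le:std} applies in each case. We use the functions $\xi_a$ and $s_S$ from \eqref{eq:xi}, and Lemma~\ref{le:sec}.

\subsection{Interception game}

Suppose that a caught attacker gets nothing, so $\delta=r$, and let $w^\theta=1-u^\theta$. Assume that the vectors $r^\theta$ are linearly independent and that $\max r/\min r<K/(K-1)$. Then
\[
v(p)=\frac{K-1}{\sum_a1/r^p_a},\qquad r^p_a=\sum_\theta p_\theta r^\theta_a .
\]
The Hessian of the harmonic mean is negative semidefinite with radial kernel. By independence, $v$ is strongly concave on $\Delta_n$.

Let $x^\circ,y^\circ$ be optimal in the matrix game $u^\lambda$, and assign $x^\circ\otimes y^\circ$ to every type. The levels $V^\circ$ of this plan define the tangent to $v$ at $\lambda$, so $g_{V^\circ}(p)\ge c|p-\lambda|^2$. Since $W(\mu)=1-\lambda\cdot V(\mu)$, we get $V^\circ\in\cV_0$ and $g_V(\lambda)\le2\ell(V)$. Thus $\lambda$ is binding. Finally, $u^\theta(x^\circ,a)=v(\lambda)r^\theta_a/r^\lambda_a$ is not constant in $a$. Theorems~\ref{th:upper} and~\ref{th:sqrt} give $H^*(\eta)=\Theta(\eta^{-1/2})$.

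\subsection{IoT system}

Take the IoT model of \cite{cheng} with equal migration costs:
\[
u^\theta=R\,1\{d\ne a\}-f^\theta_a,\qquad w^\theta=B\,1\{d=a\}-Y,
\]
where $R,B>0$. Let the attack costs $f^0\ne f^1$ be permutations of each other, with $\max f-\min f<R/K$. Then $v$ is a constant.

Let each type attack its cheapest target and be caught just often enough to earn $v$. This plan is IC. In any plan, type $\theta$ is caught with probability at most $1-(V_\theta(\mu)+\min f)/R$. Hence our plan is optimal, both pure types are binding, and $\cV_0=\{v\one\}$. For this vector, $s_{[K]}\equiv0$ and $\xi_a'=(f^0_a-f^1_a)/R$. Theorem~\ref{th:nec}(b), Lemma~\ref{le:sec}, and Theorem~\ref{th:upper} give $H^*(\eta)=\Theta(1/\eta)$. So the general upper bound is tight, and the null set in Theorem~\ref{th:dich} contains a natural model.

\subsection{Intermediate exponents}

Let $K$ be even, and define $\beta_a\ne0$ by
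\[
h(p):=\frac{(p-1/2)^K}{\prod_{a=1}^K(p+a)}=1+\sum_a\frac{\beta_a}{p+a}.
\]
For small $\epsilon>0$, take $\delta^p_a=p+a$ and $r^p_a=(1-\epsilon)(p+a)/K-\epsilon\beta_a$, with $w=-u$ and $\lambda=1/2$. For $V=0$ we have $\xi_a>0$, $\xi_a'\ne0$, and $s_{[K]}=\epsilon h$. As in the interception game, $0\in\cV_0$ and $1/2$ is binding.

For $V\in\cV_{C\eta}$, the affine function $p\cdot V$ is at most $C\eta$ at $1/2$ and at least $-C\eta$ at $1/2\pm\eta^{1/K}$. It is therefore $O(\eta)$ between these points, and its slope tends to $0$. Theorem~\ref{th:nec}(a), Lemma~\ref{le:sec}, and Theorem~\ref{th:upper} give $H^*(\eta)=\Theta(\eta^{-(1-1/K)})$.

\section{Conclusion}

Under strict feasibility, generalized ZD strategies approach the unrestricted SSE value despite unobserved switches. For two types and under Assumption~\ref{as:2}, their cost per switch is optimal up to constants and an additive logarithm.

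Three questions remain open. We have no formula for three or more types. We do not separate bounded from logarithmic cost. Finally, for general-sum attackers who optimize \emph{exactly} over a known finite tenure, our lower bounds still hold, but \eqref{eq:zd} gives an upper bound that is larger by a factor $1/\eta$. In zero-sum games this factor does not arise.

\appendix

We use two standard tools. Hoffman's bound \cite{hoffman} says that the distance from a point to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. From semialgebraic geometry \cite{bcr} we use three facts. First-order definitions preserve semialgebraicity. The members of a semialgebraic family of subsets of $\mathbb R$ have a bounded number of components. A positive semialgebraic function of $\eta$ is asymptotic, as $\eta\downarrow0$, to a multiple of a rational power of $\eta$.

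\subsection{Proof of Lemma~\ref{le:std}}

Every $x$ has a target with $x_a\le1/2$. Hence $v(p)\ge\min_{d,a}u^p(d,a)+\frac12\min\delta$.

Give each type its favorite outcome. This plan is IC. Uniform coverage shows that $v(p)\le\max_{d,a}u^p(d,a)-\min\delta/K$, so the plan satisfies the minmax constraints with uniform slack.

Let $\hat u^\theta$ be $u^\theta$ centered and scaled to unit Euclidean norm. These vectors are distinct. Give type $\theta$ the uniform distribution on $[K]^2$ plus a small common multiple of $\hat u^\theta$. By Cauchy--Schwarz, this second plan is strictly IC. Mixing it into the first with a small weight gives $\mu^+$. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:exist}}

We use the notation of Section~\ref{sec:alg}. By construction, $\lambda\cdot\hat W\ge W^*-\eta-\zeta$, and
\begin{align}
\hat V&\ge(1-\zeta)V+\zeta V(\mu^+)-\eta\one,\label{eq:vhat}\\
u^\theta(\mu_{\theta'})&\le\hat V_\theta-8\eta\qquad(\theta'\ne\theta).\label{eq:ic}
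\end{align}
The entries of $z$ lie in $[-2,2]$.

\emph{Step 1: one-stage estimates.} Let
\[
D(p,q)=\Psi(q)-\Psi(p)-\nabla\Psi(p)\cdot(q-p).
\]
It equals the right side of \eqref{eq:pot} plus $(2n/\gamma)|q-p|^2$. Note that $2\sqrt n\,t\le\gamma/2+(2n/\gamma)t^2$ for all $t$. We have
\[
u^q(\bar x,a)-q\cdot V(\mu^+)\le-\gamma+2\sqrt n\,|q-p| .
\]
Together with \eqref{eq:pot} and \eqref{eq:vhat}, this yields
\[
q\cdot z(x_p,a)\le D(p,q)-\zeta\gamma/2+2\eta\le D(p,q)-\eta .
\]
Also $p\cdot\hat V\ge v(p)+7\eta$ by \eqref{eq:vhat}. So $p\cdot z(d_p,a_p)\le-\gamma$, and therefore $q\cdot z(d_p,a_p)\le D(p,q)-\gamma/2$.

For $p=p(\phi)$, first-order optimality gives $q\cdot\phi+\Psi(q)\ge G(\phi)+D(p,q)$. Hence, for all $d$ and $a$,
\begin{equation}\label{eq:margin}
\begin{aligned}
G(\phi-z(x_p,a))&\ge G(\phi)+\eta,\\
G(\phi-z(d_p,a_p))&\ge G(\phi)+\gamma/2,\\
G(\phi-z(d,a))&\ge G(\phi)-2 .
\end{aligned}
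\end{equation}

\emph{Step 2: capping.} Let $\bar\phi$ be $\phi$ capped at $M$, and let $G_1=\min\{G(\phi),G_0\}$. We claim that $G(\bar\phi)\ge G_1$. The function $\Psi$ is $\Lambda'/2$-Lipschitz, so $-\Lambda'\le\Psi\le0$. Let $q$ put mass $t$ on the capped coordinates. If $t=1$, then $q\cdot\bar\phi+\Psi(q)\ge M-\Lambda'\ge G_1$. Otherwise let $q'$ be $q$ conditioned on the other coordinates. Then $|q-q'|\le2t$, and
\begin{align*}
q\cdot\bar\phi+\Psi(q)&\ge(1-t)(G_1-\Psi(q'))+tM+\Psi(q')-\Lambda't\\
&\ge(1-t)G_1+t(M-2\Lambda')\ge G_1 .
\end{align*}

\emph{Step 3: the margin stays nonnegative.} Initially $G\ge G_0$. The function $G$ is concave and nondecreasing. By \eqref{eq:margin} and Step 2, a Recover stage keeps $G\ge0$, because $2\rho\le G$. Likewise, a Listen stage keeps $G\ge G_0$.

In a schedule, the selected outcome always has a positive deficit. So after each step all deficits exceed $-1$ and sum to $0$, and their $\ell^1$-norm is at most $2K^2$. On any block of $j$ consecutive steps, the counts are therefore within $4K^2$ of $j\mu_\theta$ in $\ell^1$.

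By \eqref{eq:ic}, the debit $z-\eta e_\theta$ of a $\theta$-compliant stage has nonpositive mean under $\mu_\theta$ in every coordinate. Its sum over any block is thus at most $8K^2$. Apply this, for each coordinate, to the block since it was last capped or since Serve began. It follows that no credit falls more than $8K^2$ below its value at the start of Serve while the attacker complies. Hence $G\ge2$ before every Serve stage, and $G\ge0$ after a non-compliant one.

Taking $q=e_\theta$ in the definition of $G$, we conclude that $\phi\in[0,M]^n$ after every history.

\emph{Step 4: the ZD relations.} Fix $\theta$ and a window, and let $N$ count its stages that are not $\theta$-compliant. The credit updates telescope to
\[
\sum_t\big(u^\theta(x_t,a_t)-\hat V_\theta\big)+\eta N\le M .
\]
The $\theta$-compliant stages form at most $N+1$ blocks, so
\[
\sum_t\big(w^\theta(x_t,a_t)-\hat W_\theta\big)\ge-N-4K^2(N+1).
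\]
Moves are simultaneous, so $x_t$ may be replaced by $d_t$ in expectation. This proves \eqref{eq:zd} with slope $\eta/(4K^2+1)$ and span $M+1$.

\emph{Step 5: the response.} Type $\theta$ complies forever once Serve$(\theta)$ is active. Until then, it finishes any Listen phase in progress, deviates from any other Serve mode, attacks $a_p$ in Recover, and announces $\theta$ in the next Listen phase.

By concavity and \eqref{eq:margin}, each such Recover stage either brings $G$ to at least $G_0$ or raises it by at least
\[
(1-\rho)\eta+\rho\gamma/2\ge\max\{\eta,\rho\gamma/2\}.
\]
So $G$ reaches $\eta$ in one stage, is then multiplied by at least $1+\gamma/4$ per stage until it reaches $2$, and then grows by at least $\gamma/2$ per stage. Compliance begins within $C\log(1/\eta)$ stages, and the block estimate gives the two utility bounds. By \eqref{eq:zd} with $\chi=0$, the response is within $M+C\log(1/\eta)$ of optimal for every $L$. \hfill$\square$

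\subsection{Proof of Theorem~\ref{th:nec}}

For a finite attack sequence $\sigma$, let $x_\sigma$ be the law of the defender's next action when the attacker plays $\sigma$ regardless of the defender's moves. For $\sigma'=a_1\cdots a_L$, put
\[
U(\sigma,\sigma')=\sum_{t=1}^Lu(x_{\sigma a_1\cdots a_{t-1}},a_t),
\]
and let $F_\theta(\sigma,L)$ be the maximum of $U_\theta(\sigma,\sigma')$ over $\sigma'$ of length $L$. We first show that
\begin{equation}\label{eq:F}
F(\sigma,L)/L\in\cV_{\eta+CH/L}.
\end{equation}
Choosing each attack greedily for $u^p$ gives $p\cdot U\ge Lv(p)$. Hence $F/L\in\cA$.

Draw a history from the law induced by $\sigma$. Let $\mu_\theta$ be the expected empirical distribution of the next $L$ outcomes under the response $\tau_\theta$ of Definition~\ref{def:robust}. Type $\theta$ could have used $\tau_{\theta'}$ or any fixed sequence instead. So $\mu$ is IC up to $H/L$, and $V(\mu)\ge(F-H\one)/L$. Also $W(\mu)\ge W^*-\eta-H/L$. Mixing in $\mu^+$ with weight $\min\{1,H/(\gamma L)\}$ makes the plan IC, and changes $V$ and $W$ by at most that weight. This proves \eqref{eq:F}.

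\emph{Part (a).} Let $T=\lceil H/\eta\rceil$ and $V=F(\emptyset,T)/T\in\cV_{C\eta}$. Define
\[
\psi_t(q)=\max_{|\sigma|=t}q\cdot U(\emptyset,\sigma),\qquad\psi=\frac1T\sum_{t=0}^{T-1}\psi_t .
\]
Given $p$, let $\sigma_t$ attain $\psi_t(p)$. For all $q$ and $a$,
\[
q\cdot U(\emptyset,\sigma_t)+u^q(x_{\sigma_t},a)\le\psi_{t+1}(q).
\]
Average over $0\le t<T$. Let $A(q)$ be the average of the first terms and $x$ the average of the $x_{\sigma_t}$. Then $A\le\psi$ and $A(p)=\psi(p)$. Since $\psi_0=0$,
\[
A(q)+u^q(x,a)\le\psi(q)+\psi_T(q)/T\le\psi(q)+q\cdot V .
\]
Thus $\psi$ is a potential for $V$.

Let $R_t=U(\emptyset,\sigma)$ for a sequence $\sigma$ attaining $\psi_t(p^\circ)$. Then $R_t\le F(\emptyset,t)$ and $p^\circ\cdot R_t\ge tv(p^\circ)$. As $p^\circ$ is binding, \eqref{eq:F} gives $p^\circ\cdot F(\emptyset,t)\le tv(p^\circ)+CH$ for $t\le T$. So the coordinates of $F(\emptyset,t)-R_t$ in the support of $p^\circ$ lie in $[0,CH]$. The claim follows from $q\cdot R_t\le\psi_t(q)\le q\cdot F(\emptyset,t)$.

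\emph{Part (b).} Say type $0$ is binding. Let $V_1^\dagger$ be the maximum of $V_1$ on the polyhedron $P=\{V:\ell(V)=0,\ V_0\ge v(0)\}$, and let $V_0^\dagger=v(0)$. Then $\ell(V^\dagger)=0$ by monotonicity. Moreover $V^\dagger$ dominates every point of $\cV_0$, so $V^\dagger\in\cV_0$.

For $V\in\cA$, the binding property bounds $V_0$, and Hoffman's bound for $P$ bounds $V_1$. Together they give $V\le V^\dagger+C\ell(V)\one$. Now put $V=V^\dagger+C\eta\one$. By \eqref{eq:F}, $F(\sigma,L)\le LV+CH\one$ for all $\sigma$ and $L$. Hence
\[
Q_\theta(\sigma)=\max_{\sigma=\sigma'\sigma''}\big\{U_\theta(\sigma',\sigma'')-|\sigma''|V_\theta\big\}\in[0,CH],
\]
where $\sigma''$ may be empty. Clearly $Q(\sigma)+u(x_\sigma,a)-V\le Q(\sigma a)$.

The function $\psi(q)=\sup_\sigma q\cdot Q(\sigma)$ is convex and $CH$-Lipschitz. Given $p$, let $(Q,x)$ be a limit point of $(Q(\sigma),x_\sigma)$ along a maximizing sequence for $\psi(p)$. Then \eqref{eq:pot} holds with $A(q)=q\cdot Q$. \hfill$\square$

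\subsection{Proof of Theorem~\ref{th:upper}}

\begin{lemma}\label{le:cover}
Let $V\in\cV_\eta$ and $J=\lceil\log_2(1/\eta)\rceil$. For $0\le j\le J$, let a finite family $\mathcal B_j$ of balls cover $E_j=\{p:\kappa_V(p)\ge2^j\}$. Then $V+\eta\one\in\cV_{2\eta}$ has a smooth potential with Lipschitz constant at most
\[
C+C\sum_{j=0}^J\sum_{B\in\mathcal B_j}\big(1+2^j\operatorname{rad}B\big).
\]
\end{lemma}

\emph{Proof.} Add to $\mathcal B_0$ a unit ball containing $\Delta_n$. For $B\in\mathcal B_j$ with center $o$, put $\psi_B(q)=3n2^j|q-o|^2$ when $|q-o|\le\operatorname{rad}B+2^{-j}$. Continue it affinely in $|q-o|$ to a convex $C^1$ function. Its Lipschitz constant is $6n(1+2^j\operatorname{rad}B)$. Let $\psi$ be the sum of all the $\psi_B$.

Fix $p$, and let $j$ be the largest index with $p\in E_j$, or $j=0$ if there is none. Let $A$ be the tangent to $\psi$ at $p$, and write $t=|q-p|$. Some ball of $\mathcal B_j$ contains $p$, so convexity gives
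\[
\psi(q)-A(q)\ge3n\min\{2^jt^2,\,t\}.
\]
There is an $x$ such that, for all $a$, the vector $b=b(x,a)$ satisfies
\[
p\cdot b\le0,\qquad p\cdot b+\frac{(\osc b)^2}{9\cdot2^j}\le\eta .
\]
For $j<J$ this follows from $\kappa_V(p)<2^{j+1}$. For $j=J$ a minmax strategy works.

Now $q\cdot b\le p\cdot b+\sqrt n\,t\osc b$. The last term is at most $3nt$. It is also at most $(\osc b)^2/(9\cdot2^j)+3n2^jt^2$. Hence $q\cdot b-\eta\le\psi(q)-A(q)$. \hfill$\square$

Take $V\in\cV_0$. Covering each $E_j$ by one unit ball gives $\Lambda=O(1/\eta)$. Under the growth condition, $\kappa_V\le9/g_V$ shows that $|Z|$ balls of radius $C2^{-j/m}$ cover $E_j$. Then $\Lambda\le C\sum_{j\le J}2^{j(1-1/m)}$. Apply Theorem~\ref{th:exist} and rescale $\eta$. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:sqrt}}

The next two lemmas concern two types and $V\in[0,2]^2$. Write $b_p=p\cdot b(x,a)$ and $b'=b_1-b_0$. The \emph{rise} of a convex function $\psi$ across $[s,t]$ is $\psi'_-(t)-\psi'_+(s)$.

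\begin{lemma}\label{le:curv}
Let $\psi$ be a potential for $V$. If $\kappa_V\ge k>0$ on the interior of an interval $I$, the rise of $\psi$ across $I$ is at least $(k|I|-48)/32$.
\end{lemma}

\emph{Proof.} Write $I=[o-\rho,o+\rho]$. If the claim fails, then $k\rho\ge24$ and the rise $R$ is less than $k\rho/16$. Subtracting an affine function, we may assume that $\psi$ is $R$-Lipschitz on $I$.

Let $p$ maximize $\psi(q)-\frac k8(q-o)^2$ on $I$. Comparison with $o$ gives $|p-o|\le8R/k<\rho/2$. Thus a parabola with leading coefficient $k/8$ touches $\psi$ from above at the interior point $p$. The minorant $A$ in \eqref{eq:pot} must be tangent to this parabola. Therefore, for the corresponding $x$ and every $a$,
\[
b_p+(q-p)b'\le\tfrac k8(q-p)^2\qquad(q\in I).
\]
The point $q=p+4b'/k$ lies in $I$, because $|b'|\le3$ and $12/k\le\rho/2$. It gives $b_p+2b'^2/k\le0$. So $\kappa_V(p)\le k/2$, a contradiction. \hfill$\square$

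In a standard security game, define for $S\subseteq[K]$
\begin{equation}\label{eq:xi}
\xi_a(p)=\frac{r^p_a-p\cdot V}{\delta^p_a},\qquad s_S(p)=1-\sum_{a\in S}\xi_a(p),
\end{equation}
where $r^p_a$ and $\delta^p_a$ are the $p$-averages over types. Then
\begin{equation}\label{eq:b}
b_p(x,a)=\delta^p_a\,\big(\xi_a(p)-x_a\big).
\end{equation}
Hence $V\in\cA$ if and only if all $s_S$ are nonnegative. In that case, every zero of an $s_S$ is a zero of $g_V$. Covering each $a$ with probability $\max\{\xi_a,0\}$ and spreading the remainder evenly also shows that
\begin{equation}\label{eq:gs}
g_V\ge c\min_Ss_S .
\end{equation}

\begin{lemma}\label{le:sec}
In a standard security game, let $\psi$ be a potential for $V$. Suppose that $s_S\le C_1\eta$ and $|\xi_a'|\ge c_1$ on an interval $I$, for some $a\in S$. Then the rise of $\psi$ across $I$ is at least $c|I|/\eta-2$, where $c$ also depends on $c_1$ and $C_1$.
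\end{lemma}

\emph{Proof.} Let $p\in I$ and $b_p(x,\cdot)\le0$. By \eqref{eq:b}, $x\ge\xi(p)$ coordinatewise, so $0\le x_a-\xi_a\le s_S\le C_1\eta$. Hence $-b_p(x,a)\le C\eta$. Differentiating \eqref{eq:b} gives $b'(x,a)=\delta^p_a\xi_a'+O(\eta)$, which is bounded away from $0$. So $\kappa_V\ge c/\eta$ on $I$, and Lemma~\ref{le:curv} applies. \hfill$\square$

To prove the theorem, let $S$ be the support of $x^\circ$. Every $a\in S$ has $u^{p^\circ}(x^\circ,a)=v(p^\circ)$. Otherwise, moving a little coverage from $a$ to all other targets would lower the maximum.

Take $V$ and $\psi$ from Theorem~\ref{th:nec}(a). The hypothesis implies $p^\circ\ne e_\theta$. Fix a short segment centered at $p^\circ$, with direction $e_\theta-p^\circ$, in the relative interior of the face of $p^\circ$. Its endpoints define a standard game with two types, and $\psi$ restricts to a potential for that game. By convexity, the rise of $\psi$ across the segment is at most $CH$.

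For $a\in S$ we have
\[
\xi_a(p^\circ)=x^\circ_a-g_V(p^\circ)/\delta^{p^\circ}_a=x_a^\circ-O(\eta),
\]
so $s_S(p^\circ)\le C\eta$. On the segment, $s_S$ is nonnegative and has a bounded second derivative. Hence $|s_S'(p^\circ)|\le C\sqrt\eta$, and $s_S\le C\eta$ within distance $\sqrt\eta$ of $p^\circ$.

Differentiate \eqref{eq:b} with $x=x^\circ$ in the direction $e_\theta-p^\circ$. For $a\in S$ this gives
\[
\delta^{p^\circ}_a\xi_a'(p^\circ)=u^\theta(x^\circ,a)-V_\theta+O(\eta).
\]
By hypothesis, $|\xi_a'(p^\circ)|\ge c$ for some $a\in S$. Then $|\xi_a'|\ge c/2$ within distance $\sqrt\eta$ of $p^\circ$. Lemma~\ref{le:sec} gives $CH\ge c\eta^{-1/2}-2$. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:formula}}

\begin{lemma}\label{le:bind}
If $g_V$ has a zero for every $V\in\cV_0$, then some mixture is binding.
\end{lemma}

\emph{Proof.} On the polyhedron $P=\{\ell=0\}$ we have $\min_pg_V(p)\le0$. Apply the minimax theorem to $P$ and the compact convex hull of the graph of $v$. It gives a finitely supported probability $\nu$ with $\int g_V\,d\nu\le0$ for all $V\in P$. By Hoffman's bound, $\int g_V\,d\nu\le C\ell(V)$ for all $V$. For $V\in\cA$ the integrand is nonnegative, so every atom of $\nu$ is binding. \hfill$\square$

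\emph{Upper bound.} The set $\{(V,k,p):\kappa_V(p)\ge k\}$ is semialgebraic. So each $E_j$ is a union of at most $C$ intervals, which we use as the balls in Lemma~\ref{le:cover}. Since
\[
\sum_{j\le J}2^j|E_j|\le4\int_0^1\min\{\kappa_V,1/\eta\}\,dp,
\]
Theorem~\ref{th:exist} gives $H^*(C\eta)\le C\cK(\eta)+C\log(1/\eta)$.

\emph{Lower bound.} Let $\psi$ be a potential for $V$ whose rise across an interval $I$ is at most $CH$. The sets $I\cap(E_j\setminus E_{j+1})$ for $j<J$, together with $I\cap E_J$, consist of $O(J)$ disjoint intervals. Summing Lemma~\ref{le:curv} over them gives
\begin{equation}\label{eq:int}
\int_I\min\{\kappa_V,1/\eta\}\,dp\le CH+C\log(1/\eta).
\end{equation}

If some $V\in\cV_0$ has $g_V(p)\ge c|p-p^\circ|$ for some $p^\circ$, then $\cK(\eta)=O(\log(1/\eta))$ and there is nothing to prove. Assume otherwise. By Lemma~\ref{le:bind}, some $p^\circ$ is binding. Take an $(\eta,H)$-robust strategy. If a pure type is binding, Theorem~\ref{th:nec}(b) and \eqref{eq:int} with $I=[0,1]$ give the bound.

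Otherwise $p^\circ\in(0,1)$, and all points of $\cV_0$ have zero gap at $p^\circ$. The midpoint of two distinct points $V,V'\in\cV_0$ would have gap at least $|g_V-g_{V'}|/2=c|p-p^\circ|$. So $\cV_0$ is a single point. By Assumption~\ref{as:2} and compactness, there is $\epsilon>0$ such that $g_V\ge c$ outside $I=[\epsilon,1-\epsilon]$, for all $V\in\cV_{C\eta}$ and all small $\eta$. Thus $\kappa_V$ is bounded outside $I$. The potential from Theorem~\ref{th:nec}(a) has rise at most $CH/\epsilon$ across $I$, and \eqref{eq:int} gives the bound.

\emph{The exponent.} The function
\[
\cK_0(\eta)=\inf_{V\in\cV_\eta}\ \sup_{1\le k\le1/\eta}k\,\big|\{p:\kappa_V(p)\ge k\}\big|
\]
is semialgebraic, since each length is a sum of boundedly many differences of endpoints. Hence $1+\cK_0(\eta)\sim c\eta^{-\alpha}$ for a rational $\alpha\in[0,1]$. The layer-cake formula gives $\cK_0\le\cK\le1+\cK_0\log(1/\eta)$. Combine this with the two bounds above, using $H^*\ge1$ when $\alpha=0$. \hfill$\square$

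\subsection{Proof of Theorem~\ref{th:dich}}

\emph{Step 1: the null set.} Fix $\delta$ such that the ratios $\delta^1_a/\delta^0_a$ are distinct and differ from $1$. Then Lemma~\ref{le:std} applies. For $|S|\ge2$, the polynomial $N_S=s_S\prod_{a\in S}\delta^p_a$ has degree at most $|S|$. It is the sum of an affine function of $r$ and a linear function of $V$. By partial fractions, the function of $r$ is onto the space of all such polynomials.

Call a polynomial \emph{bad} if it has a zero of order at least $4$ in $[0,1]$, or of order at least $3$ at $0$ or $1$. The zero polynomial is bad. The bad polynomials form a semialgebraic set of codimension at least $3$, whereas $V$ has only two coordinates. Hence, for almost all $r$, no $N_S$ with $|S|\ge2$ is bad for any $V$. Fix such an $r$. For $V\in\cA$, interior zeros of $s_S$ have even order, so all its zeros in $[0,1]$ have order at most $2$.

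\emph{Step 2: single targets.} The numerator of $s_{\{a\}}$ is the affine function $p\cdot(V-u(a,a))$. Suppose that it vanishes identically for some $V\in\cA$. Then $s_{\{a,a'\}}\ge0$ gives $u(a,a')\le V$ for all $a'$. So $\psi=0$ is a smooth potential for $V$, with $x=e_a$. Since $v(e_\theta)\ge u^\theta(a,a)$, this $V$ is the least element of $\cA$ and lies in $\cV_0$. Theorem~\ref{th:exist} gives $H^*=O(\log(1/\eta))$.

Outside this case, for every $V\in\cA$, every $s_S$ has finitely many zeros, each of order at most $2$. By \eqref{eq:gs} and Theorem~\ref{th:upper}, $H^*=O(\eta^{-1/2})$. If all zeros are simple for some $V\in\cV_0$, the same results give $H^*=O(\log(1/\eta))$.

\emph{Step 3: the remaining case.} Now every $V\in\cV_0$ has some $s_S$ with a double zero. By Lemma~\ref{le:bind}, some $p^\circ$ is binding.

Suppose that $p^\circ$ is a pure type, and take such an $S$ for the vector $V^\dagger$ of Theorem~\ref{th:nec}(b). Since $s_S$ is not constant, some $\xi_a$ with $a\in S$ is not constant. It is a ratio of affine functions, so $\xi_a'$ has no zero in $[0,1]$. Passing to $V^\dagger+C\eta\one$ changes $s_S$ and $\xi_a'$ by $O(\eta)$. Lemma~\ref{le:sec} therefore applies on an interval of length $\sqrt\eta$ next to the double zero, and $H^*=\Omega(\eta^{-1/2})$.

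Suppose instead that $p^\circ\in(0,1)$. Let $x^\circ$ attain $v(p^\circ)$, with support $S$, and take $V\in\cV_0$. Then $\xi_a(p^\circ)=x^\circ_a$ for $a\in S$. So $s_S$ has an interior zero at $p^\circ$, and
\[
0=-s_S'(p^\circ)=\sum_{a\in S}b'(x^\circ,a)/\delta^{p^\circ}_a .
\]
If the hypothesis of Theorem~\ref{th:sqrt} failed, $b'(x^\circ,a)$ would be constant on $S$, and hence zero. Then \eqref{eq:b} would give $\xi_a\equiv x^\circ_a$ on $S$ and $s_S\equiv0$, which is excluded. So Theorem~\ref{th:sqrt} gives $H^*=\Omega(\eta^{-1/2})$. \hfill$\square$

\end{document}
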